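# The Price of Stable Noise in Estimating Linear Functionals of Bounded Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional of an element of a convex set is to be estimated from indirect data in i.i.d. symmetric stable noise of known index $\alpha$ and scale. The noiseless data are bounded, coordinate by coordinate, by a fixed constant. For $1\le\alpha<2$ and classes of dimension $d\to\infty$, the minimax mean squared error is at most $1+o(1)$ times Donoho's minimax affine risk in Gaussian noise of an explicit variance $V_d$. The average of $d$ bounded means attains this bound. For standard Cauchy noise, $V_d\sim(4/\pi^2)\log\log d$. For $1<\alpha<2$, $V_d$ is asymptotic to an explicit multiple of $(\log d/\log\log d)^{(\alpha-1)(2-\alpha)/\alpha}$.

For $\alpha<1$ the price is bounded. More generally, among symmetric infinitely divisible laws whose densities are continuous and comparable to a power law of infinite variance, the price is bounded exactly when the associated Lévy process has bounded variation.

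**Key Words and Phrases.** Bounded Stable Mean. Cauchy Noise. Modulus of Continuity. Minimax Risk. Optimal Recovery. Quasi-analyticity.

## 1 Introduction

Consider the model
$$\mathbf y=K\mathbf x+\mathbf z\in\mathbf R^n, \tag{1}$$
in which $\mathbf x$ belongs to a convex set $\mathbf X$, $K$ is linear, and the target is an affine functional $L(\mathbf x)$. For Gaussian noise, Donoho [5] showed that the Euclidean modulus of continuity of $L$ determines the minimax risk within absolute constants. A one-dimensional subproblem is then nearly as hard as the full problem, and estimation is essentially optimal recovery with errors bounded in $l_2$.

In section 13.4 of his report, Donoho suggests that stable noise of index $\alpha$ corresponds to errors bounded in $l_q$, where $1/q+1/\alpha=1$. He singles out the Cauchy case. This correspondence describes affine rules, since $\langle\mathbf w,\mathbf z\rangle$ has scale $\|\mathbf w\|_\alpha$. But affine rules can be very poor in such noise, so we ask what happens when all rules are allowed.

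We assume $|(K\mathbf x)_i|\le M$, as in Donoho's theorem on nonparametric regression. Stable laws have finite Fisher information, so one might expect the Euclidean theory to return with different constants. It does so for $\alpha<1$. For $1\le\alpha<2$ it fails, and we determine its worst-case failure with the exact constant. For example, if $y_i=x_i+z_i$ with standard Cauchy errors, then for every fixed $M>0$,
$$\inf_{\hat L}\ \sup_{\mathbf x\in[-M,M]^n}E\Big(\hat L-\frac1n\sum_i x_i\Big)^2\sim\frac4{\pi^2}\,\frac{\log\log n}{n}. \tag{2}$$
Theorem 1 shows that this example is asymptotically extremal among bounded convex problems. Theorem 2 shows that, for infinitely divisible noise with power tails and infinite variance, the small jumps and the Gaussian part decide whether there is a loss. Theorem 3 shows that the loss occurs in regression at every modulus exponent $r\in(0,1)$, and that the modulus cannot tell whether it occurs.

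Juditsky and Nemirovski [12] extended Donoho's theory to certain exponential families. Foucart and Paouris [6] treated log-concave noise under a different performance measure. Neither setting includes stable noise. For smooth regression functions, local medians reduce heavy-tailed noise to Gaussian noise (Brown, Cai and Zhou [2]); we assume no smoothness. Functionals in deconvolution are studied by Butucea and Comte [3] and Hall and Lahiri [10].

The closest work is that of Polyanskiy and Wu [15]. They characterize the risk for separable functionals, such as the one in (2), within constants by a $\chi^2$ modulus, and they evaluate that modulus by complex analysis in several other models. Our Lemma 1 is a version of their duality argument. We know of no earlier determination of the rate in (2), or of its analogue for $1<\alpha<2$.

## 2 The Bounded Stable Mean

Except in Theorem 2, the $z_i$ are independent with $Ee^{itz_i}=e^{-|t|^\alpha}$, $0<\alpha<2$. Other scales follow by rescaling. The density $p$ is even, positive, smooth and decreasing on $(0,\infty)$. It satisfies [18]
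$$|p'|\le Cp,\qquad p(y)\sim c_\alpha|y|^{-1-\alpha},\qquad c_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi .$$

The basic scalar problem is to estimate $\theta\in[-M,M]$ from one observation $\theta+z$ with very little bias. Put
$$h_g(\theta)=Eg(\theta+z)=(g*p)(\theta),\qquad p_+(y)=\max_{|\theta|\le M}p(y-\theta),\qquad p_-(y)=\min_{|\theta|\le M}p(y-\theta).$$
Both $p_+$ and $p_-$ are within constant factors of $p$, and both are asymptotic to it. Define
$$v_+(b)=\inf\Big\{\int g^2p_+:\ |h_g(\theta)-\theta|\le b|\theta|\ \text{ on }[-M,M]\Big\},$$
$$v_-(b)=\inf\Big\{\int g^2p_-:\ |h_g(\theta)-\theta-c|\le b\ \text{ on }[-M,M]\text{ for some constant }c\Big\}.$$
Clearly $v_-(Mb)\le v_+(b)$.

For large $\ell$ we define a length $T=T(\ell)$. If $\alpha=1$, put $T=(2/\pi)\log\ell$. If $1<\alpha<2$, put
$$J=\frac1\pi\int_0^\pi\sin^{\alpha-2}x\,dx,\qquad m=\frac{\alpha\ell}{(\alpha-1)\log\ell},\qquad a=\Big(\frac m{(\alpha-1)J}\Big)^{1/\alpha},\qquad T=\alpha Ja^{\alpha-1}. \tag{3}$$
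In both cases let
$$V(\ell)=\frac{2c_\alpha}{2-\alpha}\,T^{2-\alpha}.$$

**Proposition 1** *For fixed $1\le\alpha<2$ and $M>0$, both $v_+(e^{-\ell})$ and $v_-(e^{-\ell})$ are asymptotic to $V(\ell)$ as $\ell\to\infty$.*

The proof is in sections 10.1 and 10.2. The idea is that $h_g$ is analytic, so a bias of $e^{-\ell}$ on $[-M,M]$ forces small bias out to distance about $T$, and no further. The resulting variance is that of the noise truncated at $T$.

A lower bound on $v_-$ yields difficult priors.

**Lemma 1** *Let $0<v<v_-(b)$. There are probability measures $\pi_s$ on $[-M,M]$, $|s|\le b$, such that $\pi_s$ has mean $s$ and*
$$\pi_s*p=\pi_0*p+sf,\qquad \int f^2/p_-\le1/v .$$
*In particular, the family $\pi_s*p$ has Fisher information at most $1/v$.*

**Proof.** The set
$$\Big\{h_g+c+u:\ \int g^2p_-\le v,\ c\in\mathbf R,\ \|u\|_\infty<b\Big\}\subset C[-M,M]$$
is open, convex and symmetric, and it omits the function $\theta$. Hence some signed measure $\nu$ has $\int\theta\,d\nu=1$ and integrates every member of the set to at most 1. It follows that $\nu$ has mass zero, that $\|\nu\|\le1/b$, and that $f=\nu*p$ satisfies $\int f^2/p_-\le1/v$.

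Replacing $\nu$ by its odd part preserves these properties and makes $|\nu|$ even. Take $\pi_s=|\nu|/\|\nu\|+s\nu$. The last assertion holds because $\pi_s*p\ge p_-$. Q.E.D.

## 3 One-dimensional Subproblems

Throughout, $\mathbf X\subset l_2$ is convex, $K:l_2\to\mathbf R^n$ is bounded and linear, and $L$ is affine and uniformly continuous on $\mathbf X$. The problem is *$M$-bounded* if $K\mathbf X\subset[-M,M]^n$. Its *dimension* is that of the affine hull of $K\mathbf X$, and so is at most $n$. Write $R_N^*$ for the minimax mean squared error among all estimators.

The Euclidean modulus, which we assume finite, is the concave function
$$\omega(\epsilon)=\sup\{|L(\mathbf x)-L(\mathbf x')|:\ \|K(\mathbf x-\mathbf x')\|_2\le\epsilon,\ \ \mathbf x,\mathbf x'\in\mathbf X\}.$$
Let $B(c,\mathbf w)=\sup_{\mathbf X}|c+\langle\mathbf w,K\mathbf x\rangle-L(\mathbf x)|$. Theorem 2 of [5] evaluates the minimax affine risk in *Gaussian* noise of variance $\sigma^2$:
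$$G(\sigma):=\inf_{c,\mathbf w}\{B(c,\mathbf w)^2+\sigma^2\|\mathbf w\|^2\}=\sup_{\epsilon>0}\frac{\omega(\epsilon)^2}{4+\epsilon^2/\sigma^2}. \tag{4}$$
Consequently
$$\omega(\sigma)^2/5\le G(\sigma)\le\omega(2\sigma)^2/4,\qquad G(\lambda\sigma)\le\max(1,\lambda^2)\,G(\sigma). \tag{5}$$

We use the van Trees inequality [8] in the following form. Suppose a smooth family indexed by $s\in[-b,b]$ has Fisher information at most $I_0$. Then, under the prior density $b^{-1}\cos^2(\pi s/2b)$, every estimator satisfies
$$E(\hat s-s)^2\ge(I_0+\pi^2/b^2)^{-1}. \tag{6}$$
Let $I=\int p'^2/p<\infty$. Applying (6) to the segments of $\mathbf X$ gives, in stable noise of any index,
$$R_N^*\ge\sup_{\epsilon>0}\frac{\omega(\epsilon)^2}{I\epsilon^2+4\pi^2}\ge\frac{\omega(1)^2}{I+4\pi^2}. \tag{7}$$
In Gaussian noise this bound has the right order in every convex problem. We now find how far it can be from the truth in stable noise.

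## 4 Main Result

Put $V_d=V(\frac12\log d)$. Thus $V_d\sim(4/\pi^2)\log\log d$ when $\alpha=1$. For $1<\alpha<2$,
$$V_d\sim\frac{2c_\alpha}{2-\alpha}\,\big(\alpha J^{1/\alpha}\big)^{2-\alpha}\left(\frac{\alpha\log d}{2(\alpha-1)^2\log\log d}\right)^{(\alpha-1)(2-\alpha)/\alpha}.$$
The *cube problem* is the case $\mathbf X=[-M,M]^n$, with $K$ the identity and $L(\mathbf x)=n^{-1}\sum x_i$. Its modulus is $\min(\epsilon/\sqrt n,2M)$, so that $G(\sigma)=(M^{-2}+n/\sigma^2)^{-1}$.

**Theorem 1** *Fix $1\le\alpha<2$ and $M>0$.*

*(a) There are $d_0$ and numbers $\delta_d\to0$, depending only on $\alpha$ and $M$, such that for $d\ge d_0$ every $M$-bounded problem of dimension at most $d$ satisfies*
$$R_N^*\le(1+\delta_d)\,G\big(\sqrt{V_d}\big).$$

*(b) In the cube problem, as $n\to\infty$,*
$$R_N^*\sim G\big(\sqrt{V_n}\big)\sim V_n/n .$$

The proof is in section 8. By (b), the variance $V_d$ in (a) cannot be multiplied by any constant less than 1.

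## 5 Risk and Modulus

In this section $1\le\alpha<2$ and $M$ are fixed. The optimal recovery error for noise of Euclidean norm at most $\epsilon$ is $E^*(\epsilon)=\omega(2\epsilon)/2$; see [5, section 10]. Theorem 1, (5) and (7) give the following.

**Corollary 1** *There is $c>0$ such that every $M$-bounded problem of dimension at most $d$, with $d\ge d_0$, has*
$$c\,E^*(1)^2\le R_N^*\le(1+\delta_d)\,E^*\big(\sqrt{V_d}\big)^2 .$$
*The cube problem attains the upper bound asymptotically.*

Every convex subset of the cube has $G(\sigma)\le\sigma^2/n$. So the method of hardest subproblems fails here by an unbounded factor.

**Corollary 2** *In the cube problem, every convex subproblem of dimension at most $d$, with $d\ge d_0$, has minimax risk at most $(1+\delta_d)V_d/n$. For fixed $d$, this is a vanishing fraction of the full risk as $n\to\infty$.*

The loss is not caused by the sensitivity of squared error to rare events.

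**Corollary 3** *Fix $\gamma\in(0,\frac12)$. Consider either the minimax mean absolute error or the minimax half-length of a fixed-length $1-\gamma$ confidence interval. In every $M$-bounded problem of dimension at most $d$, with $d\ge d_0$, it is at most $C\omega(\sqrt{V_d})$, where $C=C(\alpha,M,\gamma)$. In the cube problem it has exact order $\sqrt{V_n/n}$.*

For comparison, an affine rule in the cube problem has either maximum bias at least $M/2$, or $\sum w_i\ge\frac12$. In the second case its noise has scale $\|\mathbf w\|_\alpha\ge\frac12n^{1/\alpha-1}$. Affine intervals are therefore longer by a power of $n$, and in Cauchy noise they do not shrink at all.

## 6 Other Noise Laws

Let the noise be symmetric and infinitely divisible, with characteristic function $e^{-Q(t)}$, where
$$Q(t)=\sigma_0^2t^2/2+\int(1-\cos tx)\,\Pi(dx).$$
The associated Lévy process has paths of bounded variation exactly when
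$$\sigma_0=0\quad\text{and}\quad\int\min(1,|x|)\,\Pi(dx)<\infty. \tag{8}$$

**Theorem 2** *Suppose such a law has a continuous density $p$, and that $p(y)(1+|y|)^{1+\beta}$ is bounded away from $0$ and $\infty$ for some $0<\beta\le2$. Fix $M>0$.*

*(a) If (8) holds, then $R_N^*\le C\omega(1)^2$ in every $M$-bounded problem, with $C$ depending only on $p$ and $M$.*

*(b) If (8) fails, then $R_N^*/\omega(1)^2\to\infty$ in the cube problem.*

Stable laws satisfy (8) exactly when $\alpha<1$. For these laws, (7) and Theorem 2 give $R_N^*\asymp\omega(1)^2$ in all $M$-bounded problems, whatever the dimension. Thus the stable laws with heavier tails allow the faster rate in the cube problem.

The tails alone do not decide the matter. Adding an arbitrarily small Gaussian component to a stable law with $\alpha<1$ destroys the rate $1/n$. Student's $t$ laws are infinitely divisible [9] and have $Q(t)\asymp|t|$ at infinity, which is incompatible with (8). So every $t$ law with at most two degrees of freedom falls under (b).

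## 7 Application to Nonparametric Regression

Let $y_i=f(t_i)+z_i$, where the $t_i$ are observed, i.i.d. uniform on $[0,1]$, and independent of the stable noise. Let $\mathcal F$ be a convex class of functions bounded by $M$. Let $L$ be affine, with $L_2[0,1]$ modulus $\omega(\epsilon)\to0$ as $\epsilon\to0$. Formula (4) holds in this setting, with $\mathbf w\in L_2[0,1]$. Write $R(n;\mathcal F)$ for the minimax mean squared error.

**Theorem 3** *Fix $1\le\alpha<2$ and $M>0$. Then*
$$R(n;\mathcal F)\le(1+o(1))\,G\big(\sqrt{V_n/n}\big).$$
*For each $r\in(0,1)$ there are a linear functional and two symmetric convex classes $\mathcal F_0\subset\mathcal F_1$, bounded by $M$, which have the same modulus $\omega(\epsilon)\asymp\epsilon^r$ and satisfy*
$$R(n;\mathcal F_0)\asymp n^{-r},\qquad R(n;\mathcal F_1)\asymp(V_n/n)^r .$$

In Gaussian noise such a modulus always gives the rate $n^{-r}$; compare [5, Theorem 3].

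## 8 Proof of Theorem 1

**Upper bound.** Apply Proposition 1 with $2M$ in place of $M$. We obtain a function $g$ and a number $v=(1+o(1))V_d$ such that
$$Eg(\theta+z)^2\le v,\qquad|h_g(\theta)-\theta|\le d^{-1/2}|\theta|\qquad(|\theta|\le2M). \tag{9}$$
When $d=n$, it is enough to apply Donoho's affine rule to the transformed data $g(y_i)$. For general $n$ we first center the data at a pilot estimate, using sample splitting as in Schick [17].

Write $\mu=K\mathbf x$. Let $\Psi$ satisfy $\Psi'(\theta)=E\,\mathrm{sgn}(\theta+z)$. On $[-M,M]$ we have $\Psi''=2p\ge\kappa:=2p(M)$.

Put $\eta=v^{-1/2}$, which is at most $\frac12$ for large $d$. Assign each index independently to $S_1$ or $S_2$, with probabilities $\eta_1=\eta$ and $\eta_2=1-\eta$. Fix $k\in\{1,2\}$. The variables
$$\xi_i=\eta_k^{-1}1\{i\in S_k\}\,\mathrm{sgn}\,y_i$$
are independent, with means $\Psi'(\mu_i)$ and variances at most $1/\eta$.

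Let $\hat\mu$ minimize $\sum\Psi(u_i)-\langle\xi,u\rangle$ over $u$ in the closure of $K\mathbf X$. The first-order condition gives
$$\kappa\|\hat\mu-\mu\|^2\le\langle\xi-E\xi,\hat\mu-\mu\rangle .$$
Since $\hat\mu-\mu$ lies in a fixed subspace of dimension at most $d$,
$$E\|\hat\mu-\mu\|^2\le d/(\eta\kappa^2). \tag{10}$$

For $i\notin S_k$ set $\tilde y_i=\hat\mu_i+g(y_i-\hat\mu_i)$. Condition on the partition and on $(y_i)_{i\in S_k}$. By (9), these $\tilde y_i$ are then independent, with variances at most $v$ and means within $d^{-1/2}|\hat\mu_i-\mu_i|$ of $\mu_i$. Separating off the conditional mean $D_k$ and using (10), we get, for any $\mathbf w$,
$$\sum_{i\notin S_k}w_i(\tilde y_i-\mu_i)=N_k+D_k,$$
where
$$EN_k=0,\qquad EN_k^2\le(1-\eta_k)v\|\mathbf w\|^2,\qquad ED_k^2\le\|\mathbf w\|^2/(\eta\kappa^2).$$

Doing this for $k=1,2$ defines all of $\tilde{\mathbf y}$. The error of $c+\langle\mathbf w,\tilde{\mathbf y}\rangle$ is $N_1+N_2+D_1+D_2$ plus a constant of size at most $B=B(c,\mathbf w)$. Its root mean square is therefore at most
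$$(B^2+v\|\mathbf w\|^2)^{1/2}+\|\mathbf w\|\Big(\sqrt{\eta v}+\frac2{\kappa\sqrt\eta}\Big)\le\Big(1+\frac{1+2/\kappa}{v^{1/4}}\Big)(B^2+v\|\mathbf w\|^2)^{1/2}.$$
Averaging over the partition removes the randomization without increasing the risk. Minimize over $(c,\mathbf w)$ and use (4) and (5). As $v\to\infty$, this proves (a) and the upper bound in (b).

**Lower bound.** Let $0<v<v_-(b)$ and take $\pi_s$ from Lemma 1. Draw $s$ from the prior in (6), and then draw $x_1,\dots,x_n$ independently from $\pi_s$. Given $s$, the $y_i$ are i.i.d. with density $\pi_s*p$. Also $E(L(\mathbf x)-s)^2\le M^2/n$. By (6) and the triangle inequality,
$$\sqrt{R_N^*}\ge\Big(\frac nv+\frac{\pi^2}{b^2}\Big)^{-1/2}-\frac M{\sqrt n}. \tag{11}$$
Choose $b=n^{-1/2}\log n$. Proposition 1 permits $v\sim V_n$. Since $V_n\to\infty$ and $V_n=o(\log n)$, the right side of (11) is asymptotic to $\sqrt{V_n/n}$. Q.E.D.

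## 9 Discussion

### 9.1 Weighted polynomials

The three regimes $\alpha<1$, $\alpha=1$ and $\alpha>1$ are familiar in approximation theory. The Markov–Bernstein constants for polynomials of degree $m$ with weight $e^{-|t|^\alpha}$ have orders $1$, $\log m$ and $m^{1-1/\alpha}$, respectively; see Nevai and Totik [14] and Levin and Lubinsky [13]. The number $a$ in (3) is the Mhaskar–Rakhmanov–Saff number, and the scale $T$ appears in Ganzburg's limit theorems [7]. These results suggested the substitutions used below, although the proofs do not depend on them.

### 9.2 Scope

The noise law is known and $M$ is fixed. The leading term does not involve $M$, but the remainders do. They may decay very slowly, so (2) should not be read as a numerical approximation at ordinary sample sizes.

Theorem 1 identifies the worst case over convex problems. It does not give a formula for each problem, and Theorem 3 shows that no such formula can be based on $\omega$ alone.

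## 10 Proofs

Let $U$ be the Poisson integral of $|\sin x|^\alpha$ in the upper half-plane, so that
$$U(is)=\frac s\pi\int\frac{|\sin x|^\alpha}{x^2+s^2}\,dx .$$
The identity $\sum_k(x+k\pi)^{-2}=\sin^{-2}x$ and the bound $|\sin x|\le\min(|x|,1)$ give, respectively,
$$U(is)\le Js\quad(\alpha>1),\qquad U(is)\le\frac{2s}\pi\Big(\log\frac1s+2\Big)\quad(\alpha=1,\ s\le1). \tag{12}$$
In sections 10.1 and 10.2, limits are as $\ell\to\infty$, and constants do not depend on $\ell$. When $\alpha>1$, (3) gives
$$\log(\ell/a)\sim\log T\sim(1-1/\alpha)\log\ell=\ell/m. \tag{13}$$

### 10.1 Proof of Proposition 1: upper bound

**Lemma 2** *Fix $A,\epsilon>0$. For large $\ell$, every entire function $\Phi$ with $|\Phi(\zeta)|\le e^{\ell+A|\zeta|}$ on $\mathbf C$ and $|\Phi(t)|\le e^{|t|^\alpha}$ on $\mathbf R$ satisfies*
$$|\Phi(t\pm i)|\le\exp\{t^2/4+(1+\epsilon)T\},\qquad t\in\mathbf R .$$

**Proof.** For $|t|\ge3\sqrt\ell$ the first hypothesis suffices. By symmetry, it remains to treat $t+i$ with $|t|\le3\sqrt\ell$.

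If $\alpha=1$, put $a=\ell$ and $\lambda=1$. If $\alpha>1$, take $a$ from (3) and put $\lambda=\log(\ell/(a\log\ell))$. In both cases $\sqrt\ell=o(a)$.

The function $\Phi(a\sin\xi)$ is bounded on the strip $0\le\mathrm{Im}\,\xi\le\lambda$. Comparison on the two boundary lines gives
$$\log|\Phi(a\sin(u+is))|\le a^\alpha U(u+is)+(\ell+Aae^\lambda)\,s/\lambda. \tag{14}$$
We may write $t+i=a\sin(u+is)$ with $|u|\le2(|t|+1)/a$ and $s=(1+o(1))/a$, uniformly in $t$.

For $\delta>0$ we have $|\sin(u+x)|^\alpha\le(1+\delta)|\sin x|^\alpha+C_\delta|u|^\alpha$. Since $\alpha<2$, it follows that
$$a^\alpha U(u+is)\le(1+\delta)a^\alpha U(is)+t^2/4+C_\delta'.$$

If $\alpha=1$, then $aU(is)\le(1+o(1))T$ by (12), and the last term of (14) is bounded.

If $\alpha>1$, then $a^\alpha U(is)\le(1+o(1))Ja^{\alpha-1}$. By (13), the last term of (14) is asymptotic to $m/a=(\alpha-1)Ja^{\alpha-1}$. These two leading terms add up to $T$. In either case, a small $\delta$ gives the result. Q.E.D.

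We next construct an approximate solution. Let $\phi$ be the standard normal density, and let $k$ have Fourier transform $e^{|t|^\alpha-t^2/2}$. This transform and its derivative lie in $L_1\cap L_2$. Hence $k$ is integrable and $xk(x)$ is bounded. Also $k$ is even, $\int k=1$, and $k*p=\phi$.

Put $\tau=(1+2\epsilon)T$ and
$$g_0(y)=\int_{-\tau}^\tau u\,k(y-u)\,du .$$
This function is odd and bounded by $\tau\|k\|_1$. For $0\le y\le\tau$,
$$g_0(y)=y\int_{y-\tau}^{y+\tau}k(x)\,dx-\int_{\tau-y}^{\tau+y}xk(x)\,dx .$$
Thus $|g_0(y)|\le C\min(|y|,\tau)$ for all $y$. Moreover, $g_0(\tau x)/\tau\to x1\{|x|<1\}$ for $|x|\ne1$. Dominated convergence gives
$$\int g_0^2p_+\sim\frac{2c_\alpha}{2-\alpha}\,\tau^{2-\alpha}. \tag{15}$$
Since $k*p=\phi$,
$$1-h_{g_0}'(\theta)=\int_{|u|>\tau}u\,\phi'(\theta-u)\,du. \tag{16}$$

We claim that, for large $\ell$, the function (16) belongs to the open symmetric convex set
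$$\mathcal D=\Big\{h_g'+\varrho:\ \int g^2p_+\le1,\ \|\varrho\|_\infty<e^{-\ell}\Big\}\subset C[-M,M].$$
Otherwise some signed measure $\nu$ on $[-M,M]$ integrates (16) to 1 and integrates every member of $\mathcal D$ to at most 1. Then $\|\nu\|\le e^\ell$.

Write $\hat\nu(\zeta)=\int e^{i\zeta\theta}d\nu(\theta)$ and $D=(\int p_+)^{1/2}\ge1$. Testing with $g(y)=D^{-1}\cos(ty+c)$ for all real $c$ gives $|t\hat\nu(t)|\le De^{|t|^\alpha}$. So Lemma 2 applies to $\Phi(\zeta)=\zeta\hat\nu(\zeta)/D$, with $A=M+1$.

In the formula
$$\int\phi'(\theta-u)\,d\nu(\theta)=\frac{iD}{2\pi}\int e^{-t^2/2-itu}\,\Phi(t)\,dt,$$
move the contour to imaginary part $-\mathrm{sgn}\,u$. The lemma bounds the result by $Ce^{(1+\epsilon)T-|u|}$. Hence $\nu$ integrates (16) to $O(Te^{-\epsilon T})$. This contradiction proves the claim.

There is therefore $g_1$ with $\int g_1^2p_+\le1$ and $|h_{g_0+g_1}'-1|\le e^{-\ell}$ on $[-M,M]$. Let $g$ be the odd part of $g_0+g_1$. It satisfies the same derivative bound, its norm is no larger, and $h_g(0)=0$. So $g$ is feasible for $v_+(e^{-\ell})$. Using (15) and letting $\epsilon\to0$, we obtain $v_+(e^{-\ell})\le(1+o(1))V(\ell)$.

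### 10.2 Proof of Proposition 1: lower bound

**Lemma 3** *Fix $\epsilon\in(0,\frac12)$. Suppose that $\int g^2p_-\le V(\ell)$, and that $F(x)=h_g(x)-x-c$ satisfies $|F|\le e^{-\ell}$ on $[-M,M]$. If $\ell\ge\ell_0(\alpha,M,\epsilon)$, then $|F(x)|\le1$ for $|x|\le(1-\epsilon)T$.*

**Proof.** By reflection it suffices to treat $x>0$. Since $\alpha<2$, the Cauchy–Schwarz inequality gives
$$\int\frac{|g(u)|\,du}{1+(x-u)^2}\le CT(1+|x|)^{(1+\alpha)/2}. \tag{17}$$
In particular $|c|\le CT$.

Let $H_\rho(w)$ be the harmonic measure of the slit $[-\rho,\rho]$ in the unit disc, taken to be 1 on the slit. The two-constants theorem [16] says that a subharmonic function which is at most $0$ in the disc, and at most $-\ell$ on the slit, is at most $-\ell H_\rho$. We need two estimates:
$$H_\rho(w)\ge c_\rho(1-|w|),\qquad H_\rho(e^{-s})\ge\frac{s+o(1)}{\log(2/\rho)}\quad(\rho\to0,\ s>0\text{ fixed}). \tag{18}$$
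The first follows by comparison with a multiple of $\log(1/|w|)$ on an annulus surrounding the slit. For the second, use the Green function of the complement of the slit,
$$\Gamma(w)=\log\big|(w+\sqrt{w^2-\rho^2})/\rho\big|=\log(2|w|/\rho)+O(\rho^2/|w|^2).$$
The maximum principle gives $H_\rho\ge1-\Gamma/\min_{|w|=1}\Gamma$, and the estimate follows.

*Case $\alpha=1$.* Put $\delta=\epsilon/2$. On the strip $|y|\le1-\delta$ we have $|p(x+iy)|\le C/(1+x^2)$. By (17), $F$ is analytic there and $|F(\zeta)|\le CT|\zeta+2i|$.

The map $w=\tanh(\pi\zeta/(4(1-\delta)))$ takes the open strip onto the disc and $[-M,M]$ onto a fixed slit. For $0\le x\le(1-\epsilon)T$,
$$1-w(x)\ge e^{-\pi x/(2(1-\delta))}\ge\ell^{\delta-1}.$$
Apply the two-constants theorem to $\log|F(\zeta)/(CT(\zeta+2i))|$. By (18), $\log|F(x)|\le O(\log T)-c'\ell^\delta$ with $c'>0$. This is negative for large $\ell$.

*Case $\alpha>1$.* Let $Q^*(y)=\sup_t(ty-|t|^\alpha)$. The density extends to the entire function
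$$p(x+iy)=\frac1{2\pi}\int e^{-itx}e^{ty-|t|^\alpha}dt .$$
The function $e^{ty-|t|^\alpha}$ and its second derivative in $t$ have $L_1$ norms at most $C(1+|y|)^Ce^{Q^*(y)}$. To see this, split the integrals at $|t|^{\alpha-1}=2|y|+1$, and note that $|t|^{\alpha-2}$ is integrable at 0. Two integrations by parts give
$$|p(x+iy)|\le C(1+|y|)^Ce^{Q^*(y)}/(1+x^2).$$
By (17), $F$ is entire and
$$|F(\zeta)|\le CT(1+|\zeta|)^Ce^{Q^*(\mathrm{Im}\,\zeta)}. \tag{19}$$

Let $Z$ be analytic in the unit disc, with $Z(0)=0$ and
$$\mathrm{Im}\,Z(e^{ix})=\alpha\,\mathrm{sgn}(\sin x)\,|\sin x|^{\alpha-1}.$$
These boundary values are Hölder continuous, so $Z$ is continuous on the closed disc by Privalov's theorem. By the Schwarz lemma, $|Z(w)|\le C|w|$. For real $w\uparrow1$,
$$Z(w)=\frac{2\alpha}\pi\int_0^\pi\frac{w\sin^\alpha x}{1-2w\cos x+w^2}\,dx\ \longrightarrow\ \frac\alpha\pi\int_0^\pi(1+\cos x)\sin^{\alpha-2}x\,dx=\alpha J .$$
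We may therefore fix $s,\delta>0$ so small that
$$(1-\delta)^{\alpha-1}Z(e^{-s})\ge(1-\epsilon)\alpha J. \tag{20}$$

Let $\tilde U(e^{i\xi})=U(\xi)$ be the harmonic extension of $|\sin x|^\alpha$ to the disc. For $0<t\le(1-\delta)a$, consider the subharmonic function
$$\log|F(t^{\alpha-1}Z(w))|-(\alpha-1)t^\alpha\tilde U(w)-C_1\log T .$$
Since $Q^*(\pm\alpha u^{\alpha-1})=(\alpha-1)u^\alpha$ for $u\ge0$, (19) shows that this function is at most 0 on the circle when $C_1$ is large enough. It is thus at most 0 in the disc.

It is at most $-\ell$ on $[-\rho,\rho]$, where $\rho=c_1/T$ with $c_1$ small, because $t^{\alpha-1}Z$ maps this slit into $[-M,M]$. Evaluate at $w=e^{-s}$ and use (12), (13) and (18). Uniformly in $t$,
$$\log|F(t^{\alpha-1}Z(e^{-s}))|\le C_1\log T+\{(1-\delta)^\alpha-1+o(1)\}\,ms .$$
The right side is negative for large $\ell$. By (20), the points $t^{\alpha-1}Z(e^{-s})$ cover $(0,(1-\epsilon)T]$. Q.E.D.

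Now let $g$ be feasible for $v_-(e^{-\ell})$. We may assume $\int g^2p_-\le V(\ell)$, since otherwise there is nothing to prove. Put
$$A(x)=|x|^{-1-\alpha}\,1\{\epsilon T\le|x|\le(1-\epsilon)T\}.$$
For any fixed $\delta\in(0,1)$, splitting the convolution at $|x-y|=\delta|y|$ gives
$$(A*p)(y)\le((1-\delta)|y|)^{-1-\alpha}+\|A\|_1\,p(\delta|y|).$$
Here $\|A\|_1\to0$. Also $A*p\le(\epsilon T)^{-1-\alpha}$. Since $\delta$ is arbitrary and $p_-$ decreases in $|y|$, we have, uniformly in $y$,
$$c_\alpha(A*p)(y)\le(1+o(1))\,c_\alpha\max(|y|,\epsilon T)^{-1-\alpha}\le(1+o(1))\,p_-(y).$$

By Jensen's inequality, $h_g^2\le g^2*p$. By Lemma 3, the odd part of $h_g$ is within 1 of $x$ on the support of the even function $A$. Therefore
$$\int g^2p_-\ge(1-o(1))\,c_\alpha\int h_g^2A\ge(1-o(1))\,c_\alpha\int x^2A(x)\,dx .$$
The last expression equals $(1-o(1))\{(1-\epsilon)^{2-\alpha}-\epsilon^{2-\alpha}\}V(\ell)$. Letting $\epsilon\to0$ gives $v_-(e^{-\ell})\ge(1-o(1))V(\ell)$.

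Since $v_-(Mb)\le v_+(b)$ and $V(\ell+O(1))\sim V(\ell)$, this and section 10.1 prove Proposition 1. Q.E.D.

### 10.3 Proof of Corollary 3

The upper bounds follow from Theorem 1 and (5), by the inequalities of Jensen and Chebyshev.

For the lower bounds, take $b$, $v$ and $\pi_s$ as at the end of section 8, and let $s_1=\delta\sqrt{v/n}$. For large $n$ we have $s_1\le b$. By Lemma 1, the laws of $\mathbf y$ under $s=s_1$ and $s=0$ have $\chi^2$ divergence at most $e^{\delta^2}-1$. Fix $\delta$ so small that their total variation distance is at most $\frac12-\gamma$.

Under either prior, $L(\mathbf x)-s=O_P(n^{-1/2})=o_P(s_1)$. Suppose a $1-\gamma$ interval had half-length at most $s_1/3$. Comparing its center with $s_1/2$ would give a test with both error probabilities at most $\gamma+o(1)$. This is impossible for large $n$. Markov's inequality then gives the bound for absolute error. Q.E.D.

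### 10.4 Proof of Theorem 2

(a) The function $W(t)=\int\min(2,t^2x^2/2)\,\Pi(dx)$ majorizes $Q$ and increases in $|t|$. By (8) and Fubini's theorem, $\int_1^\infty W(t)t^{-2}dt<\infty$.

We use Ingham's construction [11]. For $j\ge0$ put $N_j=\lceil W(2^{j+1})\rceil+2j$, so that $\sum N_j2^{-j}<\infty$. Let $k$ be the convolution, over all $j$, of $N_j$ copies of the uniform law on $[-e2^{-j},e2^{-j}]$. This is an even probability measure supported in some interval $[-A,A]$. For $2^j\le|t|\le2^{j+1}$ we have $|\hat k(t)|\le e^{-N_j}$. Hence $\hat ke^Q$ is integrable.

Let $h$ be the convolution of $k$ with $u\,1\{|u|\le M+A\}$. Then $h(\theta)=\theta$ on $[-M,M]$. The inverse Fourier transform $g$ of $\hat he^Q$ is bounded and satisfies $h_g=h$. By (4) and (5), the estimators $c+\sum w_ig(y_i)$ give
$$R_N^*\le G(\|g\|_\infty)\le C\omega(1)^2.$$

(b) Lemma 1 and (11) hold for this density, with the same proofs. In the cube problem $\omega(1)^2=1/n$ for large $n$. So, by (11), it suffices to show that $v_-(b)\to\infty$ as $b\to0$.

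Suppose not. Taking a weak limit in $L_2(p)$ and subtracting a constant, we obtain $g\in L_2(p)$ such that $F(x)=h_g(x)-x$ vanishes on $[-M,M]$. The tail assumption gives $p*p\le Cp$, so $h_g\in L_2(p)$ by Jensen's inequality. But $\int x^2p=\infty$. We obtain a contradiction by showing that $F=0$ almost everywhere.

Write the noise law as $P_0*P_1$. Here $P_1$ is compound Poisson, and $P_0$ has exponent
$$Q_0(t)=\sigma_0^2t^2/2+\int_{|x|\le1}(1-\cos tx)\,\Pi(dx).$$
The law $P_0$ has all moments, and all derivatives of $Q_0$ grow at most polynomially. Since $p*P_0\ge cp$, we have $p*P_1\le C\,p*p\le C'p$. Thus $g_1=g*P_1$ lies in $L_2(p)$, and so is a tempered distribution. Away from the origin, $\hat F=\hat g_1e^{-Q_0}$.

For $j\ge1$ put
$$q_j=4^{j-2}\Big(\sigma_0^2+\int_{|x|\le2^{-j-2}}x^2\,\Pi(dx)\Big).$$
As $1-\cos u\ge u^2/4$ for $|u|\le1$, we have $Q_0\ge q_j$ on $[2^{j-1},2^{j+2}]$. Failure of (8) gives $\sum2^{-j}q_j=\infty$.

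Let $W$ now be the tent function of height $\min(q_j,2^j)$ on each interval $[2^j,2^{j+1}]$, and zero elsewhere. Then $W$ is Lipschitz and $\int W(t)(1+t^2)^{-1}dt=\infty$. Moreover $Q_0(u)\ge W(t)$ whenever $|u-t|\le1$.

Take any smooth $\varrho$ supported in $[-M/2,M/2]$, and a nonzero Schwartz function $k$ with $\hat k$ supported in $[-1,1]$. Then $F_1=k\cdot(F*\varrho)$ is a Schwartz function vanishing on $[-M/2,M/2]$. For $|t|>1$, $\hat F_1(t)$ is a constant multiple of the value of $\hat g_1$ on the test function $\hat k(t-\cdot)\,\hat\varrho\,e^{-Q_0}$. Since $\hat g_1$ is tempered and $\hat\varrho$ is Schwartz,
$$|\hat F_1(t)|\le C(1+t^2)^{-1}e^{-W(t)}.$$

We now use a theorem of de Branges [4, Theorem 63]. It states that if $W\ge0$ is uniformly continuous and $\int W(t)(1+t^2)^{-1}dt=\infty$, then no nonzero measure $\nu$ with $\int e^Wd|\nu|<\infty$ has a Fourier transform vanishing on an interval. (It extends a gap theorem of Beurling [1].)

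Applied to $\hat F_1(t)\,dt$, this gives $F_1=0$. The zeros of $k$ are isolated, so $F*\varrho=0$. As $\varrho$ was arbitrary, $F=0$ almost everywhere. Q.E.D.

### 10.5 Proof of Theorem 3

Take $g$ and $v$ from (9) with $d=n$. For $w\in L_2[0,1]$, consider the estimator
$$c+n^{-1}\sum_i w(t_i)g(y_i).$$
Its variance is at most $v\|w\|^2/n$, and its bias is at most $B(c,w)+M\|w\|/\sqrt n$. By (4),
$$R(n;\mathcal F)\le(1+M/\sqrt v)^2\,G\big(\sqrt{v/n}\big).$$
With (5), this proves the first assertion.

For the examples, let $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$, and let $f_j$ be the average of $f$ over $I_j$. Put
$$\mathcal F_1=\{f:\ |f|\le M,\ |f_j|\le M2^{-j/2}\text{ for all }j\},\qquad L(f)=\sum_j2^{j(1/2-r)}f_j .$$
Let $\mathcal F_0$ consist of the members of $\mathcal F_1$ that are constant on each $I_j$.

Averaging over the $I_j$ maps $\mathcal F_1$ onto $\mathcal F_0$, preserves $L$, and contracts $L_2$. So the two classes have the same modulus. It satisfies
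$$\omega(\epsilon)\le\sum_j2^{j(1-r)}\min(\epsilon,2M2^{-j})\le C\epsilon^r .$$
A single block with $2^{-j}\asymp\epsilon$ gives the reverse bound as $\epsilon\to0$.

*The class $\mathcal F_0$.* With $\Psi$ as in section 8, the statistic $2^jn^{-1}\sum_{t_i\in I_j}\mathrm{sgn}\,y_i$ has mean $\Psi'(f_j)$ and variance at most $2^j/n$. Clip it to $\Psi'([-M,M])$ and invert $\Psi'$. This estimates $f_j$ with root mean squared error $O(2^{j/2}n^{-1/2})$.

Use these estimates for $2^j\le\sqrt n$, and zero for larger $j$. By the triangle inequality, the resulting estimate of $L$ has root mean squared error $O(n^{-r/2})$. The matching lower bound is (6), applied to one block with $2^j\asymp\sqrt n$.

*The class $\mathcal F_1$.* The upper bound follows from the first assertion and (5). For the lower bound, choose $j$ with $2^{-j}\asymp\sqrt{V_n/n}$. Put $b=\frac12M2^{-j/2}$ and $v=\frac12v_-(b)$. By Proposition 1, $v\asymp V_n$.

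Draw $s$ from the prior in (6). Divide $I_j$ into $N$ equal cells, and give $f$ independent values on the cells, drawn from the law $\pi_s$ of Lemma 1. Put $f=0$ off $I_j$.

Let $N\to\infty$ with $n$ fixed. Then $f_j-s\to0$ in probability. With probability tending to 1, $f\in\mathcal F_1$ and no cell contains two design points. The law of the data given $s$ therefore converges in total variation to an i.i.d. model with Fisher information at most $n2^{-j}/v$.

Since $L$ is bounded on $\mathcal F_1$, we may restrict attention to estimators with the same bound, so the Bayes risks pass to the limit. By (6),
$$R(n;\mathcal F_1)\ge2^{j(1-2r)}\Big(\frac{n2^{-j}}v+\frac{\pi^2}{b^2}\Big)^{-1}\asymp2^{-2jr}\asymp(V_n/n)^r .$$
Q.E.D.

## References

[1] Beurling, A. (1961) On quasianalyticity and general distributions. Lecture notes, Stanford University.

[2] Brown, L.D., Cai, T.T. and Zhou, H.H. (2008) Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36**, 2055–2084.

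[3] Butucea, C. and Comte, F. (2009) Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* **15**, 69–98.

[4] de Branges, L. (1968) *Hilbert Spaces of Entire Functions.* Prentice-Hall.

[5] Donoho, D.L. (1989) Statistical estimation and optimal recovery. Technical Report 214, Department of Statistics, U.C. Berkeley. Published in *Ann. Statist.* **22** (1994), 238–270. Section and theorem numbers refer to the report.

[6] Foucart, S. and Paouris, G. (2023) Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228.

[7] Ganzburg, M.I. (2008) Limit theorems of polynomial approximation with exponential weights. *Mem. Amer. Math. Soc.* **192**.

[8] Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[9] Grosswald, E. (1976) The Student $t$-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete* **36**, 103–109.

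[10] Hall, P. and Lahiri, S.N. (2008) Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.* **36**, 2110–2134.

[11] Ingham, A.E. (1934) A note on Fourier transforms. *J. London Math. Soc.* **9**, 29–32.

[12] Juditsky, A.B. and Nemirovski, A.S. (2009) Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278–2300.

[13] Levin, E. and Lubinsky, D.S. (2001) *Orthogonal Polynomials for Exponential Weights.* Springer.

[14] Nevai, P. and Totik, V. (1986) Weighted polynomial inequalities. *Constr. Approx.* **2**, 113–127.

[15] Polyanskiy, Y. and Wu, Y. (2021) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[16] Ransford, T. (1995) *Potential Theory in the Complex Plane.* Cambridge University Press.

[17] Schick, A. (1986) On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

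[18] Zolotarev, V.M. (1986) *One-dimensional Stable Distributions.* American Mathematical Society.
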